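# JUNCTION POINTS OF OPTIMAL CONTROLS IN A SINGLE-INPUT LINEAR-QUADRATIC PROBLEM WITH CAPUTO DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the maximum principle of Idczak and Walczak can be sharpened towards a description of the optimal control by finitely many arcs. The system has order $\alpha\in(0,1)$, one input, an interval constraint, and coefficients with $AB\ne0$. The target vanishes up to a time $d$ before the final time. We prove that a sequence $t_j$ increasing to $d$ is, for some such data, the set of junction points before $d$ if and only if $\sum\sqrt{d-t_j}<\infty$. For a bounded constraint interval and data of norm at most $R$, the largest number of passages between the two bounds before $d$ is asymptotic to $\log^2R/(\pi^2(2\alpha+1))$. Neither effect occurs for $\alpha=1$.

**Keywords:** Caputo derivative, linear-quadratic problem, maximum principle, junction points, chattering, Blaschke condition.

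**Mathematics Subject Classification:** 26A33, 30J10, 49K15, 49N10.

## 1. INTRODUCTION

The subject of this paper is the single-input control system

$$
{}^CD^\alpha_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\qquad x(a)=0, \tag{1.1}
$$

with the cost and the constraint

$$
J(u)=\tfrac12|x(b)-c|^2+\tfrac12\|x-y\|_{L^2}^2+\tfrac12\|v\|_{L^2}^2,\qquad u=I^{1-\alpha}_{a+}v,\quad v(t)\in M\text{ a.e.} \tag{1.2}
$$

Here $\alpha\in(0,1)$, $A\in\mathbb R^{n\times n}$, $B,c\in\mathbb R^n$, $y\in L^2([a,b],\mathbb R^n)$, and $M\neq\mathbb R$ is a closed interval with nonempty interior. Idczak and Walczak [8] proved that this problem has a unique solution. For $\alpha>\frac12$ they characterized it by a maximum principle. We call the continuous function $v_*=D^{1-\alpha}_{a+}u_*$ the optimal control. A *junction point* is a boundary point in $(a,b)$ of the set $\{t:v_*(t)\in\partial M\}$.

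In the classical theory, the maximum principle leads to a description of the optimal control by finitely many arcs. We test this improvement on an interval where the target is as simple as possible. Fix $d\in(a,b)$ and assume throughout that

$$
y=0\quad\text{on }[a,d]. \tag{1.3}
$$

For $\alpha=1$, the later values of the target act on $[a,d]$ through only $n$ parameters. Junction points then cannot accumulate at $d$ from the left. We show that this fails whenever $\alpha<1$ and $AB\ne0$, and we measure the failure exactly in two ways.

First, let $a<t_1<t_2<\dots$ converge to $d$. There are data $c,y$ satisfying (1.3) whose junction points in $(a,d)$ are precisely the $t_j$ if and only if

$$
\sum_{j}\sqrt{d-t_j}<\infty \tag{1.4}
$$

(Theorems 4.1 and 6.2). The target can then be taken continuously differentiable. For example, distances $d-t_j$ proportional to $j^{-\gamma}$ occur for every $\gamma>2$ and for no $\gamma\in(0,2]$.

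Second, let $M=[\mu_-,\mu_+]$. We say that $v_*$ makes $N$ *passages* if it takes the values $\mu_-$ and $\mu_+$ alternately at $N+1$ increasing points of $[a,d]$. Let $N(R)$ be the supremum of the number of passages over all data with (1.3) and $|c|+\|y\|_{L^2}\le R$. For $AB\neq0$ we prove (Theorems 7.1 and 8.2) that

$$
\lim_{R\to\infty}\frac{N(R)}{\log^2R}=\frac1{\pi^2(2\alpha+1)} . \tag{1.5}
$$

Both $\alpha<1$ and $AB\ne0$ are needed for these results (Remark 8.3).

Sections 2 and 3 describe the switching function. The necessity of (1.4) is proved in Section 4, and the examples are built in Sections 5 and 6. Sections 7 and 8 give the two halves of (1.5).

For ordinary linear-quadratic problems with linear control constraints, a regular synthesis was obtained by Brunovský [1]. Bounds on the number of switchings of piecewise analytic systems are due to Sussmann [10]. Infinitely many switchings are familiar in bang-bang problems such as Fuller's (see [13]), and Christof [4] constructed a target that produces them in a parabolic bang-bang problem. Here, in contrast, the cost is strongly convex and $v_*$ is continuous.

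The mechanism behind our examples is the local flexibility of nonlocal equations. It was found by Dipierro, Savin and Valdinoci [5] and established for the Caputo derivative in [2, 3]. Lemma 3.2 is a variant of those density theorems, and our use of jumps across a cut is related to the branch-cut argument in [6]. Approximation alone preserves only finitely many sign changes, whereas we must place infinitely many of them exactly.

Condition (1.4) is the Blaschke condition for a slit plane (see [7]). The classical theorem does not apply directly, because the switching function depends on the nonsmooth control. We combine Hermite's interpolation formula (see [11]) with an absorption argument of Carleman type. The square of the logarithm in (1.5) has the same origin as the root-exponential rates of Newman [9] and Widom [12]. We know of no earlier characterization of junction sequences, or asymptotic count of passages, for a fractional linear-quadratic problem.

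## 2. PRELIMINARIES

Powers and logarithms are principal branches, and a dot denotes the bilinear product on $\mathbb C^n$. A function is *symmetric* if $F(\bar r)=\overline{F(r)}$. Symmetric complex measures are defined in the same way. The letter $C$ denotes constants that may change from line to line.

System (1.1) is equivalent to $x=AI^\alpha_{a+}x+BI^1_{a+}v$. Hence its solution is

$$
x(t)=\int_a^tk(t-s)v(s)\,ds,\qquad k(\tau)=\sum_{l=0}^\infty\frac{A^lB\,\tau^{l\alpha}}{\Gamma(1+l\alpha)} .
$$

Since $x'=\sum_l A^lB\,I^{l\alpha}_{a+}v$, a continuous $v$ gives $x\in C^1$. The function $k$ is holomorphic off $(-\infty,0]$ and continuous up to each side of this cut. It satisfies $|k(\tau)|\le Ce^{C|\tau|}$.

The *switching function* of $(v,c,y)$ is the continuous function

$$
\varphi(t)=k(b-t)\cdot(c-x(b))+\int_t^bk(s-t)\cdot(y(s)-x(s))\,ds. \tag{2.1}
$$

The cost is strongly convex in $v\in L^2$, and its gradient is $v-\varphi$. So $v$ is optimal if and only if

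$$
v(t)=P_M(\varphi(t))\quad\text{a.e.}, \tag{2.2}
$$

where $P_M$ is the projection onto $M$. For $\alpha>\frac12$ this is [8, Theorem 8.2]. In particular, $\varphi\in\partial M$ at every junction point.

The following fact will be used twice.

**Lemma 2.1.** *Let $\mathcal C$ be a compact operator on a Banach space, and let $\mathcal D$ be a dense linear subspace. There is a bounded linear operator $\mathcal U$ such that $(I+\mathcal C)\mathcal U\xi-\xi\in\mathcal D$ for all $\xi$.*

*Proof.* The operator $I+\mathcal C$ has a finite-dimensional kernel and a closed range of finite codimension. By density, the range has a complement contained in $\mathcal D$. Project onto the range along this complement and apply a bounded right inverse. □

## 3. REMARKS ON THE SWITCHING FUNCTION

Put $T=d-a$, $L=b-d$, $h=L/5$, and use the variable $r=d-t$. By (1.3) and (2.1),

$$
\varphi(d-r)=f(r)-(K\tilde v)(r),\qquad r\in[0,T], \tag{3.1}
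$$

where $\tilde v(q)=v(d-q)$, $(Kw)(r)=\int_{-L}^TK(r,q)w(q)\,dq$, and

$$
f(r)=k(L+r)\cdot c+\int_0^Lk(s+r)\cdot y(d+s)\,ds,
$$

$$
K(r,q)=k(L+r)\cdot k(L+q)+\int_{-L}^{\min(r,q)}k(r-\sigma)\cdot k(q-\sigma)\,d\sigma .
$$

When $K$ is applied to a function on $[0,T]$, that function is extended by zero. Since $k'$ is integrable,

$$
|Kw|+|(Kw)'|\le C\|w\|_\infty\quad\text{on }[0,T]. \tag{3.2}
$$

The function $f$ is holomorphic off $(-\infty,0]$. The kernel has two continuations in $r$.

- Replacing $\min(r,q)$ by $q$ gives a function $K^+(\cdot,q)$ holomorphic off $(-\infty,q]$.
- Replacing it by $r$, and integrating along the segment, gives a function $K^-(\cdot,q)$ holomorphic for $-L<\operatorname{Re}r<q$.

These functions are continuous up to the boundary, from each side of a cut. They are bounded on bounded sets, uniformly in $q$.

Replacing $k(q-\sigma)$ and $k(L+q)$ in $K^-$ by $\int_0^{T-\sigma}k$ and $\int_0^{L+T}k$ gives $K1$, where $1$ is the constant function on $[-L,T]$. Thus, for $\mu\in\mathbb R$, the function

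$$
E_\mu=\mu+\mu K1
$$

is holomorphic for $-L<\operatorname{Re}r<T$ and continuous on $[0,T]$.

For real $\eta\in L^2(0,L)$, let $f_\eta$ be the function $f$ that corresponds to $c=0$ and $y(d+s)=\eta(s)AB$. That is,

$$
f_\eta(r)=\int_0^L\kappa(s+r)\eta(s)\,ds,\qquad \kappa(\tau)=\sum_{l\ge0}\frac{\kappa_l\tau^{l\alpha}}{\Gamma(1+l\alpha)},\qquad \kappa_l=AB\cdot A^lB .
$$

On bounded sets we have $|f_\eta|\le C\|\eta\|_{L^2}$. Write $I^\gamma=I^\gamma_{0+}$ and

$$
X=\{\eta\in C^1[0,L]:\eta(0)=\eta'(0)=0\}.
$$

**Lemma 3.1.** *Let $AB\ne0$, and let $\omega\in C^3[0,L]$ be real with $\omega(0)=\omega'(0)=\omega''(0)=0$. There is $\eta\in X$, depending linearly on $\omega$, such that*

$$
\operatorname{Im}f_\eta(-s+i0)=\omega(s)\quad(0<s<L),\qquad \|\eta\|_{L^2}\le C\|I^{1-\alpha}\omega''\|_{L^2}.
$$

*Proof.* Termwise integration gives $\operatorname{Im}f_\eta(-s+i0)=(I^{1+\alpha}W\eta)(s)$, where

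$$
W=\sum_{l\ge1}\kappa_l\sin(\pi l\alpha)\,I^{(l-1)\alpha}.
$$

The first term is the identity times $|AB|^2\sin\pi\alpha\neq0$. The rest is a Volterra convolution with an integrable kernel. So $W$ is invertible on $C[0,L]$ and on $L^2(0,L)$, and it commutes with fractional integrals. Take $\eta=W^{-1}I^{1-\alpha}\omega''=I^{2-\alpha}W^{-1}\omega'''$. □

We shall use this lemma to remove cuts. Let $F$ be bounded, symmetric and holomorphic in $U\setminus(-\infty,0]$, where $U\subset\{\operatorname{Re}r>-L\}$ is a symmetric open neighbourhood of $0$. Suppose that $F$ is continuous up to each side of the cut away from $0$, and that $\operatorname{Im}F(-s+i0)=\omega(s)$. Then $F-f_\eta$ extends holomorphically to $U$, by Schwarz reflection and the removable singularity theorem.

Let

$$
Q=\{r:\ -2h\le\operatorname{Re}r\le T+1,\ |\operatorname{Im}r|\le1\}.
$$

Denote by $\mathcal A(Q)$ the real Banach space of symmetric functions that are continuous on $Q$ and holomorphic inside, with the supremum norm.

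**Lemma 3.2.** *If $AB\ne0$, the functions $f_\eta$ with $\eta\in C_c^\infty(4h,5h)$ are dense in $\mathcal A(Q)$.*

*Proof.* Let a complex measure $\nu$ on $Q$ annihilate these functions. Then $G(s)=\int\kappa(s+r)\,d\nu(r)$ vanishes on $(4h,5h)$. It is holomorphic outside the half-strip $\{\operatorname{Re}s\le2h,\ |\operatorname{Im}s|\le1\}$, so it vanishes there.

For large $\lambda>0$, integrate $e^{\lambda s}G(s)$ along the boundary of a slightly larger half-strip. For each $r$, collapse the contour onto the cut of $\kappa(\cdot+r)$. This gives

$$
\Big(\sum_{l\ge1}\kappa_l\sin(\pi l\alpha)\lambda^{-1-l\alpha}\Big)\int e^{-\lambda r}d\nu(r)=0 .
$$

The first factor is nonzero for large $\lambda$, and the second is entire in $\lambda$. Hence $\nu$ annihilates all polynomials. Polynomials approximate every function that is continuous on $Q$ and holomorphic inside. The Hahn–Banach theorem and symmetrization finish the proof. □

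## 4. NECESSITY OF CONDITION (1.4)

For $r_j>0$ put

$$
\Theta_j(r)=\frac{\sqrt r-\sqrt{r_j}}{\sqrt r+\sqrt{r_j}},\qquad\text{so that}\qquad
|\Theta_j(r)|^2=\frac{|r|+r_j-2\sqrt{r_j}\operatorname{Re}\sqrt r}{|r|+r_j+2\sqrt{r_j}\operatorname{Re}\sqrt r}. \tag{4.1}
$$

Thus $|\Theta_j(|r|)|\le|\Theta_j(r)|\le1$, and $|\Theta_j|=1$ on the cut.

**Theorem 4.1.** *Let $c\in\mathbb R^n$, and let $y\in L^2$ satisfy (1.3). If $t_1<t_2<\dots$ are junction points converging to $d$, then (1.4) holds.*

*Proof.* Put $r_j=d-t_j$. By continuity, $\mu=\varphi(d)$ belongs to $\partial M$. After discarding finitely many points, we have $\varphi(t_j)=\mu$ for all $j$. Let $g(r)=\varphi(d-r)-\mu$ and $w(r)=v_*(d-r)-\mu$. Then $|w|\le|g|$ by (2.2), and (3.1) becomes

$$
g(r)=F(r)-\int_0^TK(r,q)w(q)\,dq,\qquad F=f-E_\mu-\int_{-L}^0K^+(\cdot,q)w(q)\,dq. \tag{4.2}
$$

Fix $\rho>0$ with $2\rho<\min(L,T)$. The function $F$ is holomorphic in $D=\{|\zeta|<2\rho\}\setminus(-\infty,0]$ and continuous up to its two-sided boundary.

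Let $\Theta$ be a product of finitely many distinct factors $\Theta_j$ with $r_j<\rho$. For $r\in(0,\rho)$ with $\Theta(r)\ne0$, define

$$
\Lambda_rH=\frac{H(r)}{\Theta(r)}+\sum_{\Theta(r_j)=0}\frac{H(r_j)}{\Theta'(r_j)(r_j-r)} .
$$

Then $\Lambda_rg=g(r)/\Theta(r)$, while the residue theorem gives

$$
\Lambda_rF=\frac1{2\pi i}\int_{\partial D}\frac{F(\zeta)\,d\zeta}{\Theta(\zeta)(\zeta-r)} .
$$

For $q\ge2\rho$, the same formula with $K^-$ represents $\Lambda_rK(\cdot,q)$. For almost every $q\in(0,2\rho)$, apply the residue theorem to $K^-$ in $D\cap\{|\zeta|<q\}$ and to $K^+$ in $D\cap\{|\zeta|>q\}$. This represents $\Lambda_rK(\cdot,q)$ by integrals over $\partial D$ and over the circle $|\zeta|=q$.

We have $|\Theta|\ge\Theta(\rho)$ on $\partial D$, and $|\Theta|\ge|\Theta(q)|$ on the circle. For either contour $\Gamma$,

$$
\int_0^\rho\int_\Gamma\frac{|d\zeta|}{|\zeta-r|}\,dr\le C\rho
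$$

with an absolute constant. Also, $\Theta(q)\ge\Theta(\rho)$ for $q\ge\rho$. Applying $\Lambda_r$ to (4.2) and integrating in $r$, we obtain

$$
\int_0^\rho\Big|\frac g\Theta\Big|\,dr\le\frac{C_1}{\Theta(\rho)}+C_2\rho\int_0^\rho\Big|\frac g\Theta\Big|\,dq .
$$

Neither constant depends on $\Theta$, and $C_2$ does not depend on $\rho$.

The integral is finite. Indeed, $g$ is locally Lipschitz on $(0,T]$ and vanishes at the simple zeros of $\Theta$, and $|\Theta(r)|\to1$ as $r\to0$. Choosing $\rho$ with $C_2\rho\le\frac12$, we get

$$
\int_0^\rho|g(r)|\,\frac{\Theta(\rho)}{|\Theta(r)|}\,dr\le2C_1 .
$$

For fixed $r\in(0,\rho)$ and $j\to\infty$,

$$
\log\frac{\Theta_j(\rho)}{|\Theta_j(r)|}=(2+o(1))\sqrt{r_j}\,\big(r^{-1/2}-\rho^{-1/2}\big).
$$

Suppose that (1.4) fails, and let $\Theta$ exhaust all factors with $r_j<\rho$. Then $\Theta(\rho)/|\Theta(r)|\to\infty$ almost everywhere, so Fatou's lemma gives $g=0$ on $(0,\rho)$. Hence $v_*=\mu$ on $(d-\rho,d)$, and this interval contains no junction point. This is a contradiction. □

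## 5. A WEIGHT WITH PRESCRIBED ZEROS

In this section and the next, $AB\ne0$, and $T>r_1>r_2>\dots>0$ satisfy $\sum\sqrt{r_j}<\infty$. Put

$$
\Pi=\{\operatorname{Re}r>-4h\}\setminus[-h,0].
$$

**Lemma 5.1.** *There is a symmetric holomorphic function $\Omega$ on $\Pi$, continuous up to each side of the slit, with the following properties.*

(a) *Its zeros in $\Pi$ are the points $r_j$, and they are simple.*

(b) *On bounded sets, $|\Omega(r)|\le C|r|$ and $|\Omega'(r)|\le C$.*

(c) *$|\Omega(q)|\le C|\Omega(q+i\sigma)|$ for all $q>0$ and $\sigma\in\mathbb R$.*

(d) *The function $\omega_0(s)=\operatorname{Im}\Omega(-s+i0)$ is smooth on $(0,4h)$ and vanishes for $s\ge h$. Moreover, $|\omega_0^{(l)}(s)|\le Cs^{6-3l/2}$ for $0\le l\le3$.*

*Proof.* Let $\lambda_j=\sqrt{r_j}$ and $e_j(r)=\Theta_j(r)\exp(-6\lambda_j/\sqrt r)$. Then $|e_j|\le1$ and $|e_j'|\le4\lambda_j|r|^{-3/2}$. The product $\prod e_j$ converges locally uniformly away from $0$, up to each side of the cut. Its value at $-s+i0$ is $e^{i\theta(s)}$, where

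$$
\theta(s)=\sum_j\Big(2\arctan\frac{\lambda_j}{\sqrt s}+\frac{6\lambda_j}{\sqrt s}\Big),\qquad|\theta^{(l)}(s)|\le C_ls^{-1/2-l}.
$$

Choose a real $\chi\in C_c^\infty(0,\infty)$ equal to $1$ on $[h,4h]$, and set

$$
Z(r)=\frac1\pi\int_0^\infty\frac{\chi(s)\theta(s)}{s+r}\,ds,\qquad\Omega(r)=r^6e^{Z(r)}\prod_je_j(r).
$$

The density is smooth and compactly supported. Hence $Z$ and $Z'$ are bounded, $Z$ has smooth boundary values, and $\operatorname{Im}Z(-s+i0)=-\chi(s)\theta(s)$. Therefore

$$
\Omega(-s+i0)=s^6e^{\operatorname{Re}Z(-s+i0)}e^{i(1-\chi(s))\theta(s)} .
$$

This is real and nonzero on $[h,4h]$, so $\Omega$ extends to $\Pi$ by reflection. Properties (a), (b) and (d) follow.

For (c), it suffices to show that each $|e_j|$ increases with $\varrho=|r|$ along the line $\operatorname{Re}r=q$. On this line $\operatorname{Re}\sqrt r=\sqrt{(\varrho+q)/2}$, so

$$
\frac d{d\varrho}\operatorname{Re}\frac{-6\lambda_j}{\sqrt r}=\frac{6\lambda_j(\varrho+2q)}{2\sqrt2\,\varrho^2\sqrt{\varrho+q}}\ge2\lambda_j\varrho^{-3/2}. \tag{5.1}
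$$

By (4.1), $|\Theta_j|$ is an increasing function of $(\varrho+r_j)/\sqrt{\varrho+q}$, and this quantity increases for $\varrho\ge r_j$.

For $\varrho\le r_j$, write $|\Theta_j|=|r-r_j|/|\sqrt r+\lambda_j|^2$. The numerator increases with $\varrho$, and

$$
\frac d{d\varrho}\log|\sqrt r+\lambda_j|^2\le\frac{1+\lambda_j/\sqrt\varrho}{\lambda_j^2}\le2\lambda_j\varrho^{-3/2}.
$$

This loss is compensated by (5.1). □

We set $\Omega(0)=0$. We write $F\simeq G$ if $F-G=f_\eta$ on $(0,T]$ for some $\eta\in X$.

Let $\Sigma=\partial Q\cup\{\zeta\in Q:\operatorname{Re}\zeta\ge0\}$. For a finite symmetric measure $\nu$ on $\Sigma$, put

$$
\widehat\nu(r)=\int\frac{d\nu(\zeta)}{\zeta-r},\qquad H_\nu(r)=\int\frac{\Omega(\zeta)-\Omega(r)}{\zeta-r}\,d\nu(\zeta).
$$

Wherever $\widehat\nu$ converges absolutely, we have Hermite's formula

$$
\int\frac{\Omega(\zeta)\,d\nu(\zeta)}{\zeta-r}=H_\nu(r)+\Omega(r)\widehat\nu(r). \tag{5.2}
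$$

**Lemma 5.2.** *There is a compact linear operator $\mathcal H$ from the finite symmetric measures on $\Sigma$ to $\mathcal A(Q)$ such that $H_\nu\simeq\mathcal H\nu$.*

*Proof.* We first check that the difference quotient defining $H_\nu$ is bounded for $\zeta\in\Sigma$ and $r$ in a bounded part of $\Pi$. If the segment $[\zeta,r]$ avoids the slit, this follows from the bound on $\Omega'$. If it meets the slit and $\zeta\in\partial Q$, then $|\zeta-r|\ge\min(h,1)$. If it meets the slit and $\operatorname{Re}\zeta\ge0$, then $|\zeta|+|r|\le3|\zeta-r|$. In the last two cases we use $|\Omega(r)|\le C|r|$.

Thus $H_\nu$ is symmetric and holomorphic on $\Pi$, and $|H_\nu|\le C\|\nu\|$ on bounded sets. The function $\omega(s)=\operatorname{Im}H_\nu(-s+i0)$ vanishes for $h\le s<4h$, and we extend it by zero up to $L$. For $0<s\le3h/2$, symmetry gives

$$
\omega(s)=-\omega_0(s)\widehat\nu(-s).
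$$

For these $s$ we have $|\zeta+s|\ge s/C$ on $\Sigma$. So (d) yields $|\omega^{(l)}(s)|\le C\|\nu\|s^{5-3l/2}$ for $l\le3$.

Lemma 3.1 now provides $\eta\in X$, linear in $\nu$, such that $H_\nu-f_\eta$ is holomorphic for $\operatorname{Re}r>-4h$. This function is bounded by $C\|\nu\|$ on a fixed neighbourhood of $Q$. Call its restriction $\mathcal H\nu$. Compactness follows from Montel's theorem. □

## 6. EXISTENCE OF A CONTROL WITH PRESCRIBED JUNCTION POINTS

Let $V$ be the indicator function of $\{r\in(0,T]:\Omega(r)>0\}$. We look for a switching function of the form $\mu+\Omega\psi$ with $\psi>0$. Its active set is then known in advance, so (2.2) becomes a linear condition on $\psi$. The next lemma lets us divide that condition by $\Omega$.

**Lemma 6.1.** *Let $C[0,T]$ denote the space of real continuous functions.*

(i) *There is a bounded linear operator $\mathcal S:\mathcal A(Q)\to C[0,T]$ with $E\simeq\Omega\,\mathcal SE$.*

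(ii) *The subspace $\mathcal D=\{\psi\in C[0,T]:\Omega\psi\simeq0\}$ is dense.*

(iii) *There is a compact linear operator $\mathcal T$ on $C[0,T]$ with $K(V\Omega\psi)\simeq\Omega\,\mathcal T\psi$.*

(iv) *For each $\mu\in\mathbb R$ there is $\psi_0\in C[0,T]$ with $E_\mu\simeq\Omega\psi_0$.*

*Proof.* (i) For $E\in\mathcal A(Q)$, let $d\nu_E=E\,d\zeta/(2\pi i\,\Omega)$ on $\partial Q$, where $\Omega$ has no zeros. Cauchy's formula, (5.2) and Lemma 5.2 give

$$
E-\mathcal H\nu_E\simeq\Omega\,\widehat{\nu_E}.
$$

The operator $E\mapsto-\mathcal H\nu_E$ is compact. Apply Lemma 2.1 to it, with the dense subspace from Lemma 3.2. We obtain $E_1=\mathcal UE$ with $E\simeq E_1-\mathcal H\nu_{E_1}$. Put $\mathcal SE=\widehat{\nu_{E_1}}$.

(ii) Let $P$ be a real polynomial. Lemma 3.1, applied to $\omega_0(s)P(-s)$ extended by zero, gives $\Omega P\simeq E$ for some $E\in\mathcal A(Q)$. By Lemma 3.2, we can choose $E$ with arbitrarily small norm. By (i), $P-\mathcal SE\in\mathcal D$. So the closure of $\mathcal D$ contains every polynomial.

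(iii) Let $q\in(0,T)$ with $\Omega(q)\ne0$. The line $\operatorname{Re}\zeta=q$ divides $Q$ into a left rectangle $Q_q^-$ and a right rectangle $Q_q^+$. Let $\nu_q$ be the sum of the two measures

$$
\frac{\Omega(q)K^\pm(\zeta,q)}{2\pi i\,\Omega(\zeta)}\,d\zeta\quad\text{on }\partial Q_q^\pm .
$$

Their densities are bounded uniformly in $q$, by Lemma 5.1(c). Cauchy's formula gives

$$
\int\frac{\Omega(\zeta)\,d\nu_q(\zeta)}{\zeta-r}=\Omega(q)K(r,q),\qquad r\in[0,T]\setminus\{q\}.
$$

Put $\nu=\int_0^TV(q)\psi(q)\nu_q\,dq$. This symmetric measure has one part on $\partial Q$, of mass at most $C\|\psi\|_\infty$. Its other part has a planar density bounded by $C\|\psi\|_\infty$. Since $1/\zeta$ is locally integrable in the plane, the functions $\widehat\nu$ with $\|\psi\|_\infty\le1$ are bounded and equicontinuous on $[0,T]$. By Fubini's theorem and (5.2),

$$
K(V\Omega\psi)=H_\nu+\Omega\widehat\nu\simeq\Omega\,(\mathcal S\mathcal H\nu+\widehat\nu).
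$$

Thus $\mathcal T\psi=\mathcal S\mathcal H\nu+\widehat\nu$ has the required properties.

(iv) Fix $q\in(r_1,T)$, and let $d\nu=E_\mu\,d\zeta/(2\pi i\,\Omega)$ on $\partial Q_q^-$. By (5.2), $E_\mu-H_\nu=\Omega\widehat\nu$ on $(0,q)$, and $\widehat\nu$ is continuous on $[0,q)$. Since $\Omega\ne0$ on $(r_1,T]$, it follows that $E_\mu-H_\nu=\Omega\psi_1$ with $\psi_1\in C[0,T]$. Take $\psi_0=\psi_1+\mathcal S\mathcal H\nu$. □

**Theorem 6.2.** *Let $AB\ne0$, and let $a<t_1<t_2<\dots$ converge to $d$ and satisfy (1.4). There are $c\in\mathbb R^n$ and $y\in C^1([a,b],\mathbb R^n)$ satisfying (1.3) such that the junction points of the optimal control in $(a,d)$ are exactly the points $t_j$.*

*Proof.* Changing all signs if necessary, we may assume that $M$ has a least element $\mu$. Put $r_j=d-t_j$. Choose $\delta>0$ so that $2\delta\max_{[0,T]}|\Omega|$ is less than the length of $M$.

Let $\mathcal U$ be given by Lemma 2.1 for $\mathcal T$ and $\mathcal D$. By density, there are arbitrarily small $\xi\in C[0,T]$ with $(I+\mathcal T)\delta+\psi_0-\xi\in\mathcal D$. For $\psi=\delta-\mathcal U\xi$ and $\xi$ small enough,

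$$
0<\psi<2\delta,\qquad\psi+\mathcal T\psi+\psi_0\in\mathcal D .
$$

Put $g=\Omega\psi$. Lemma 6.1 shows that, for some $\eta\in X$,

$$
g+K(Vg)+E_\mu=f_\eta\quad\text{on }[0,T]. \tag{6.1}
$$

Moreover, $P_M(\mu+g)=\mu+Vg<\sup M$.

Define $v^0(d-r)=\mu+V(r)g(r)$ for $r\in[0,T]$, and $v^0=\mu$ on $[d,b]$. Let $x^0$ be the corresponding trajectory. Let $y^0$ vanish on $[a,d]$, with $y^0(d+s)=\eta(s)AB$. By (3.1) and (6.1), the switching function $\varphi^0$ of $(v^0,0,y^0)$ satisfies $\varphi^0(d-r)=\mu+g(r)$. So (2.2) holds on $[a,d]$.

To obtain (2.2) on all of $[a,b]$, put $v=P_M(\varphi^0)$ and let $x$ be its trajectory. Then $v=v^0$ and $x=x^0$ on $[a,d]$. Set

$$
y=y^0+x-x^0,\qquad c=x(b)-x^0(b).
$$

The target $y$ satisfies (1.3). It is of class $C^1$, because $v$ and $v^0$ are continuous and $\eta\in X$.

We have $y-x=y^0-x^0$ and $c-x(b)=-x^0(b)$. Hence the switching function of $(v,c,y)$ is again $\varphi^0$, and $v$ is optimal by (2.2). For $t\in(a,d)$, we have $v(t)\in\partial M$ exactly when $\Omega(d-t)\le0$. The assertion follows from Lemma 5.1(a). □

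## 7. LOWER BOUND FOR THE NUMBER OF PASSAGES

From now on, $M=[\mu_-,\mu_+]$ is bounded and $\beta=\alpha+\frac12$. By (3.2), there is $C_0$ such that $|K\tilde v|\le C_0$ and $|(K\tilde v)'|\le C_0$ on $[0,T]$ for all admissible $v$.

**Theorem 7.1.** *If $AB\ne0$, then $\liminf_{R\to\infty}N(R)/\log^2R\ge1/(2\pi^2\beta)$.*

*Proof.* Consider

$$
F(r)=\cos\Big(\frac\beta{2\pi}\log^2r\Big)\Big(\frac{\sqrt r}{1+\sqrt r}\Big)^{12}.
$$

Since $|\operatorname{Im}\log^2r|\le2\pi|\log|r||$ for $|\arg r|\le\pi$, we have there

$$
|r^lF^{(l)}(r)|\le C(1+|\log|r||)^l\min(|r|^\beta,|r|^{6-\beta}),\qquad 0\le l\le3. \tag{7.1}
$$

For small $\varepsilon>0$, apply Lemma 3.1 to $\omega(s)=\operatorname{Im}F(-s/\varepsilon+i0)$.

To estimate the resulting $\eta$, use a smooth dyadic partition of unity to write $\omega=\sum\omega_j$ on $(0,L]$. Here $\omega_j$ is supported in $[2^{j-1}\varepsilon,2^{j+1}\varepsilon]$, and $j$ runs over the integers up to $\log_2(2L/\varepsilon)$. Plancherel's theorem, Hölder's inequality and (7.1) give

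$$
\|I^{1-\alpha}\omega_j''\|_{L^2}\le\|\omega_j'\|_{L^2}^{1-\alpha}\|\omega_j''\|_{L^2}^{\alpha}\le C(1+|j|)^2\varepsilon^{-\beta}\min(1,2^{j(6-2\beta)}).
$$

Hence $\|\eta\|_{L^2}\le CR_\varepsilon$, where $R_\varepsilon=\varepsilon^{-\beta}\log^3(1/\varepsilon)$. The difference $f_\eta-F(\cdot/\varepsilon)$ is holomorphic in $|r|<L$ and bounded there by $CR_\varepsilon$.

Fix $\delta\in(0,1)$ and an integer $p>2/\delta$. By Lemma 3.2, the first $p$ Taylor coefficients at $0$ of the functions in that lemma fill $\mathbb R^p$. We may therefore change $\eta$ by a function of norm at most $C_pR_\varepsilon$ so that

$$
|f_\eta(r)-F(r/\varepsilon)|\le C_pR_\varepsilon\,r^p,\qquad0<r\le h .
$$

On $(0,\varepsilon^\delta]$, the right-hand side tends to zero uniformly as $\varepsilon\to0$.

At the points $q_j=\varepsilon\exp(\pi\sqrt{2j/\beta})$, $j\ge0$, we have $(-1)^jF(q_j/\varepsilon)\ge2^{-12}$. Also, $q_j\le\varepsilon^\delta$ when

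$$
j\le\frac{\beta(1-\delta)^2}{2\pi^2}\log^2\frac1\varepsilon .
$$

For these $j$ and small $\varepsilon$, it follows that $(-1)^jf_\eta(q_j)\ge2^{-13}$.

Take $c=0$ and $y(d+s)=2^{13}(C_0+|\mu_-|+|\mu_+|)\,\eta(s)AB$. By (3.1) and (2.2), the optimal control equals $\mu_+$ and $\mu_-$ alternately at the times $d-q_j$. With $\varepsilon=R^{-(1-\delta)/\beta}$ and $R$ large, we have $\|y\|_{L^2}\le R$. Thus

$$
N(R)\ge\frac{(1-\delta)^4}{2\pi^2\beta}\log^2R-1 .
$$

Since $\delta$ is arbitrary, the theorem follows. □

## 8. UPPER BOUND FOR THE NUMBER OF PASSAGES

We first bound the oscillation of a holomorphic function.

**Lemma 8.1.** *For every $\delta>0$ there are $\vartheta\in(0,\pi)$, $\ell>0$ and $C$ with the following property. Let $G$ be symmetric and holomorphic on the rectangle $-\ell\le\operatorname{Re}z\le2\ell$, $|\operatorname{Im}z|\le\vartheta$, with $|G|\le S$. If $G$ has alternating signs and modulus at least $1$ at $p\geq1$ points $z_1<\dots<z_p$ of $[0,\ell]$, then*

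$$
p\le(1+\delta)\pi^{-2}\ell\log S+C .
$$

*Proof.* Let $\gamma=\pi/(4\vartheta)$, $Y(z)=\log\coth(\gamma|z|)$ and $\Theta(z)=\prod_j\tanh\gamma(z-z_j)$. Then $|\Theta|=1$ on the horizontal sides of the rectangle, and $|\Theta|\ge e^{-pY(\ell)}$ on the vertical sides.

The residues $G(z_i)/\Theta'(z_i)$ all have the same sign. So the residue theorem gives $1/|\Theta'(z_i)|\le CSe^{pY(\ell)}$, that is,

$$
\sum_{j\ne i}Y(z_i-z_j)\le\log S+pY(\ell)+C\quad\text{for each }i. \tag{8.1}
$$

On $(0,\infty)$ we have $Y''>0$, and

$$
Y(z)=\int_0^\infty(\tau-|z|)_+Y''(\tau)\,d\tau,\qquad\int_0^\infty\tau^2Y''(\tau)\,d\tau=\int_{\mathbb R}Y=\pi\vartheta .
$$

Choose $0<\tau_0<\tau_1$, depending only on $\vartheta$, with $\int_{\tau_0}^{\tau_1}\tau^2Y''\,d\tau\ge\vartheta^2$. By the Cauchy–Schwarz inequality,

$$
\sum_{i,j}(\tau-|z_i-z_j|)_+=\int\Big(\sum_j\mathbf 1_{[z_j,z_j+\tau]}\Big)^2\ge\frac{p^2\tau^2}{\ell+\tau}.
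$$

Remove the diagonal terms, integrate against $Y''$ over $[\tau_0,\tau_1]$, and use (8.1). This gives

$$
p\Big(\frac{\vartheta^2}{\ell+\tau_1}-Y(\ell)\Big)\le\log S+C .
$$

Since $\ell Y(\ell)\to0$ as $\ell\to\infty$, it remains to take $\vartheta$ close to $\pi$ and then $\ell$ large. □

**Theorem 8.2.** *For all $A$ and $B$, $\limsup_{R\to\infty}N(R)/\log^2R\le1/(2\pi^2\beta)$. Consequently, (1.5) holds when $AB\ne0$.*

*Proof.* Fix $\delta>0$ and take $\vartheta,\ell$ from Lemma 8.1. Let the data have norm at most $R$. Mark a finite increasing set of points $r\in[0,T]$ at which $v_*(d-r)$ equals $\mu_-$ and $\mu_+$ alternately. Put $\Delta=\mu_+-\mu_-$ and $\rho_0=\min(1,T,\Delta/(2C_0))$.

Consider an interval of length at most $\rho_0$ contained in $[\rho e^{-\ell},\rho]$, where $\rho\le T$. Suppose that it contains $p+2$ marked points. By (3.1), the consecutive difference quotients of $f$ at these points alternate in sign and have modulus at least $\Delta/(2\rho)$. Two applications of the mean value theorem give $p$ points at which $f''$ alternates in sign and $|f''|\ge\Delta/\rho^2$.

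On bounded sets, $|k''(\tau)|\le C|\tau|^{\alpha-2}$. For $|\arg r|\le\vartheta$ and $s\ge0$, we have $|s+r|\ge(s+|r|)/C$. Hence the Cauchy–Schwarz inequality gives

$$
|f''(r)|\le CR\,|r|^{\alpha-3/2},\qquad|\arg r|\le\vartheta,\quad0<|r|\le Te^\ell .
$$

So Lemma 8.1 applies to $G(z)=\rho^2f''(\rho e^{-z})/\Delta$ with $S=CR\rho^\beta$. The interval therefore contains at most

$$
(1+\delta)\pi^{-2}\ell\log^+(R\rho^\beta)+C \tag{8.2}
$$

marked points.

A fixed number of such intervals cover $[\rho_0,T]$, and they contribute $O(\log R)$. Since $k$ is Hölder continuous, $|f(r)-f(r')|\le CR|r-r'|^\alpha$. So for large $R$, the interval $[0,R^{-2/\alpha}]$ contains at most one marked point.

The rest of $[0,T]$ is covered by $O(\log R)$ intervals $[\rho_0e^{-(j+1)\ell},\rho_0e^{-j\ell}]$. Summing (8.2), we get

$$
N(R)\le\frac{1+\delta}{\pi^2}\,\ell\sum_{j\ge0}(\log R-\beta j\ell)_++O(\log R)\le\frac{1+\delta}{2\pi^2\beta}\log^2R+O(\log R).
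$$

Since $\delta$ is arbitrary, the theorem follows. □

**Remark 8.3.** Let $\alpha=1$. On $[a,d]$, the state and the adjoint state solve linear ordinary differential equations. In the notation of Section 4, variation of constants from $d$ gives

$$
g(r)=g_0(r)+\int_0^rG(r-q)w(q)\,dq,\qquad|w|\le|g|,
$$

with entire functions $g_0$ and $G$. By Gronwall's lemma, either $g$ vanishes identically or $g/g_0\to1$ as $r\to0$. So junction points do not accumulate at $d$ from the left.

Furthermore, $f'$ solves a fixed linear equation of order $n$ with constant coefficients. It therefore has a bounded number of sign changes on $[0,T]$. The difference quotient argument in the proof of Theorem 8.2 then shows that $N(R)$ is bounded.

If $AB=0$, then $k=B$ for every $\alpha$, and the problem for $v$ coincides with the case $\alpha=1$, $A=0$. Thus neither $\alpha<1$ nor $AB\ne0$ can be dropped from Theorems 6.2 and 7.1.
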